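\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\ball}{{\mathrm{B}}}
\newcommand{\fdot}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Optimal Margin Transformation for Bandit Multiclass\\ Linear Classification with Few Classes or Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online multiclass linear classification with bandit feedback.
Beygelzimer et al.\ [ICML'19] handle weakly separable examples with a kernel that makes them strongly separable, and Fakcharoenphol and Prompak extend this to classes that form $L$ groups.
The mistake bounds are governed by the margin that survives the transformation.
We determine the best margin that \emph{any} feature map can guarantee.
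For $3\le L\le\gamma^{-c}$ classes or groups with margin $\gamma$, it is $2^{-\Theta(L\log L\log^2(1/\gamma))}$, and the rational kernel attains it.
We prove a corresponding lower bound on the dimension of the feature space.
The main step shows that the polynomial of Beigel, Reingold and Spielman for an intersection of halfspaces has optimal degree, including its logarithmic factors.
In particular, the AND of $k$ majorities of $n$ bits has threshold degree $\Theta(k\log k\log n)$ for $2\le k\le n^{c}$.
Here $c>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

Online multiclass classification is played in rounds.
In round $t$ an adversary shows a vector $x_t$ and fixes its class $y_t$, one of $K$ possibilities, and the learner guesses the class.
With \emph{full information} the learner is then told $y_t$.
With \emph{bandit feedback}~\cite{KST} it is told only whether the guess was right.
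Its aim is to make few mistakes.

Two margin conditions are commonly assumed (see Section~\ref{sect:sep}).
Examples are \emph{weakly} separable if each class has a linear score and the correct class always wins by $\gamma$.
They are \emph{strongly} separable if one hyperplane splits each class from all the others.
With full information, weak separability suffices for $O(1/\gamma^2)$ mistakes~\cite{CS}.

With bandit feedback, Beygelzimer, P\'al, Sz\"or\'enyi, Thiruvenkatachari, Wei and Zhang~\cite{BPS} gave an efficient algorithm with $O(K/\gamma^2)$ mistakes in the strongly separable case.
They reduced the weak case to the strong one by a \emph{margin transformation}: the feature map of the rational kernel turns a weak margin $\gamma$ into a strong margin $\gamma'$.
Their two estimates of $\gamma'$ give the mistake bounds $2^{\tilde O(K\log^2(1/\gamma))}$ and $2^{\tilde O(\sqrt{1/\gamma}\log K)}$.
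Fakcharoenphol and Prompak~\cite{FP} considered classes that form $L$ groups and replaced $K$ by $L$ in the second exponent.
All these bounds are far above the $\tilde O(K/\gamma^2)$ mistakes achievable with unlimited computation~\cite{DH}.
One would like to know how much a better analysis, or a better kernel, could gain.

In this paper we answer this question when $L$ is at most a small power of $1/\gamma$. Let
\[
\Delta=L\ln L\,\ln(1/\gamma).
\]
We show that no feature map guarantees a margin above $\gamma^{\Omega(\Delta)}$, and that the rational kernel guarantees $\gamma^{O(\Delta)}$.
Moreover, a feature map on $\R^d$ that guarantees any positive margin needs $\min(d,1/\gamma)^{\Omega(\Delta)}$ dimensions.
Taking $L=K$ gives the same statements for ordinary weak separability.

Our key contribution is a degree bound.
Beigel, Reingold and Spielman~\cite{BRS} built a polynomial of degree $O(k\log k\log R)$ whose sign tells whether $k$ numbers with absolute values in $[1,R]$ are all positive.
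This construction underlies an algorithm of Klivans and Servedio~\cite{KS} for intersections of halfspaces, as well as the first bound of~\cite{BPS}.
We prove that its degree is optimal once $R$ exceeds a fixed power of $k$.

For $k=2$, Minsky and Papert~\cite{MP} showed that the degree is unbounded, O'Donnell and Servedio~\cite{OS} proved $\Omega(\log R/\log\log R)$, and Sherstov~\cite{She1} proved $\Omega(\log R)$.
For general $k$, Sherstov~\cite{She2} expressed the degree of such compositions through one-sided rational approximation, up to a logarithmic factor.
For arbitrary feature maps and two halfspaces, Bun, Mande and Thaler~\cite{BMT} proved the dimension bound $n^{\Omega(\log n)}$ for majorities, and Bun and Juvekar~\cite{BJ} proved $2^{\Omega(d)}$ for general halfspaces.
For $k$ halfspaces, Tiegel~\cite{Tie} proved a $d^{\Omega(k)}$ lower bound against all statistical query algorithms.
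To our knowledge, no earlier lower bound matches the upper bound in both parameters.
Our passage from polynomials to feature maps uses Forster's theorem~\cite{For} and averaging over spheres, a combination also used in~\cite{BJ}.
The degree bound uses Stieltjes' example of distinct measures with equal moments~\cite{Sti}.

Our lower bounds concern feature maps and correlational queries.
We do not settle whether an efficient algorithm of some other kind makes $\mathrm{poly}(1/\gamma)$ mistakes for a fixed $K\ge3$.

Section~\ref{sect:def} fixes the setting.
Section~\ref{sect:main} contains the main result, with the degree bound proved in Section~\ref{sect:poly}.
Section~\ref{sect:cons} gives two consequences for intersections of halfspaces.

\section{Definitions and problem settings}
\label{sect:def}

\subsection{Linear separability}
\label{sect:sep}

Let $[K]=\{1,\ldots,K\}$, let $V$ be a real inner product space, and let $(x_1,y_1),\ldots,(x_T,y_T)\in V\times[K]$.
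Following~\cite{BPS}, the examples are \emph{strongly separable with margin $\gamma$} if there are $w_1,\ldots,w_K\in V$ with $\sum_i\|w_i\|^2\le1$ such that
\[
\fdot{x_t}{w_{y_t}}\ge\gamma/2
\quad\mbox{and}\quad
\fdot{x_t}{w_i}\le-\gamma/2
\qquad\mbox{for all $t$ and all $i\ne y_t$.}
\]
They are \emph{weakly separable with margin $\gamma$} if instead $\fdot{x_t}{w_{y_t}}\ge\fdot{x_t}{w_i}+\gamma$ for all $t$ and all $i\ne y_t$.

Let a surjection $g:[K]\to[L]$ assign the classes to groups.
Following~\cite{FP}, the examples are \emph{group weakly separable with margin $\gamma$} if
\begin{enumerate}
\item the examples $(x_t,g(y_t))$ are weakly separable with margin $\gamma$, by vectors $u_1,\ldots,u_L$; and
\item there are $u'_1,\ldots,u'_L$ with $\sum_j\|u'_j\|^2\le1$, and an interval $I_y$ for each class $y$ that occurs, such that $\fdot{x_t}{u'_{g(y_t)}}\in I_{y_t}$ for all $t$ and the intervals within a group are at least $2\gamma$ apart.
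\end{enumerate}
The definition in~\cite{FP} asks only that examples of different classes in a group have projections $2\gamma$ apart.
This lets classes alternate along the line, so it does not yield the intervals used in Lemma~1 there.
We therefore make the intervals part of the definition.
Our lower bound uses one class per group and holds under either version.

\subsection{Kernel methods}

Examples lie in the unit ball $\ball(0,1)$ of $\R^d$.
A \emph{feature map} on $X\subseteq\ball(0,1)$ is any function $\phi:X\to V$, and its kernel is $\fdot{\phi(x)}{\phi(x')}$.
We say that $\phi$ \emph{transforms $\gamma$ into $\gamma'$} if it maps every sequence over $X$ that is group weakly separable with margin $\gamma$ to one that is strongly separable with margin $\gamma'$.

The \emph{rational kernel}~\cite{SSS} is $(1-\frac12\fdot{x}{x'})^{-1}$.
One feature map for it is
\[
\Phi(x)=\bigl(2^{-n/2}x^{\otimes n}\bigr)_{n\ge0},
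\qquad\mbox{with }\|\Phi(x)\|^2\le2.
\]

\subsection{Multiclass linear classification}

The {\sc Kernelized Bandit Algorithm} of~\cite{BPS} runs one kernel perceptron for each class.
Its guarantee is as follows.

\begin{theorem}[Theorem 4 from~\cite{BPS}]
\label{thm:bandit}
If the examples $(\phi(x_t),y_t)$ are strongly separable with margin $\gamma'$ and $\|\phi(x_t)\|\le B$ for all $t$, then the algorithm makes at most $(K-1)\lfloor4(B/\gamma')^2\rfloor$ mistakes in expectation.
\end{theorem}

For weakly separable examples, Theorem~5 of~\cite{BPS} shows that the rational kernel achieves
$\gamma'=2^{-O(K\log K\log(1/\gamma)\log(K/\gamma))}$.

\subsection{Our contribution}

Theorem~\ref{thm:lower} shows that, for small $\gamma$, no feature map improves this exponent by more than a constant factor.
The map may depend on $K$, $\gamma$ and $d$, and on the finite set from which the examples are drawn.
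It need not be continuous or efficiently computable.
Theorem~\ref{thm:upper} extends the upper bound to groups, by a routine adaptation of known constructions.

\section{Main result}
\label{sect:main}

Our main result is the following limit on all margin transformations.

\begin{theorem}
\label{thm:lower}
(Limit of margin transformation).
There are absolute constants $c,C>0$ with the following property.
Let $3\le L\le K$, $0<\gamma\le L^{-C}$ and $d\ge(L\ln(1/\gamma))^5$.
There is a finite set $X\subset\ball(0,1)$ such that, if $\phi:X\to V$ has $\|\phi(x)\|\le1$ for all $x$ and transforms $\gamma$ into $\gamma'>0$, then
\[
\gamma'\le\gamma^{c\Delta}
\qquad\mbox{and}\qquad
\dim V\ge\min(d,1/\gamma)^{c\Delta}.
\]
\end{theorem}

\begin{theorem}
\label{thm:upper}
(Margin transformation for groups).
For $2\le L\le K$ and $0<\gamma\le1/2$, the map $\Phi$ transforms $\gamma$ into $\gamma^{O(\Delta)}/\sqrt K$.
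Only its coordinates of degree $O(\Delta)$ are needed.
\end{theorem}

Together with Theorem~\ref{thm:bandit}, they give the following.

\begin{corollary}
On group weakly separable examples, the {\sc Kernelized Bandit Algorithm} with the rational kernel makes at most $K^2\cdot2^{O(L\log L\log^2(1/\gamma))}$ mistakes in expectation.
In the range of Theorem~\ref{thm:lower}, the worst-case bound that Theorem~\ref{thm:bandit} gives for any kernel is $2^{\Omega(L\log L\log^2(1/\gamma))}$.
\end{corollary}

If every class occurs, then $K\le L(1+1/\gamma)$, and the factors involving $K$ are absorbed in the exponents.
There are $d^{O(\Delta)}$ coordinates of degree $O(\Delta)$, so the dimension bound is also tight whenever $d\le\mathrm{poly}(1/\gamma)$.

\subsection{Margin transformation for groups}

We use Newman's polynomials~\cite{New} in the manner of~\cite{BRS,KS,BPS}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
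Fix a class $y$ that occurs. We may assume $I_y=[b,b']\subseteq[-1,1]$.
Let $\ell_1,\ldots,\ell_m$, where $m=L+1$, be the affine functions
\[
\tfrac12\fdot{u_{g(y)}-u_j}{x}\ \ (j\ne g(y)),\qquad
\tfrac13\bigl(\fdot{u'_{g(y)}}{x}-b+\gamma\bigr),\qquad
\tfrac13\bigl(b'+\gamma-\fdot{u'_{g(y)}}{x}\bigr).
\]
On an example of class $y$ they all lie in $[\gamma/3,1]$.
On any other example at least one is negative.

Let $s=\lceil\log_2(3/\gamma)\rceil$ and let $r$ be the least even integer with $3^r\ge8m$. Put
\[
A(z)=\prod_{j=0}^s(z-2^{-j})^r,\qquad Q(z)=A(z)+A(-z).
\]
For all real $z$ we have $A(z)\ge0$ and $Q(z)\ge A(-|z|)\ge2^{-rs^2}$.
If $z\le0$, then $A(z)/Q(z)\ge1/2$.
If $2^{-s}\le z\le1$, then every ratio $|z-2^{-j}|/(z+2^{-j})$ is at most $1$ and one is at most $1/3$, so $A(z)/Q(z)\le3^{-r}$.
Hence the polynomial
\[
p_y=\Bigl(1-4\sum_{i=1}^m\frac{A(\ell_i)}{Q(\ell_i)}\Bigr)\prod_{i=1}^mQ(\ell_i)
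\]
is at least $2^{-mrs^2-1}$ on class $y$ and at most $-2^{-mrs^2-1}$ on the other examples.
Its degree is at most $mr(s+1)=O(\Delta)$.
For a class that does not occur, take $p_y=-1$.

Say that a polynomial has \emph{weight} at most $w$ if it equals $\sum_jc_j\prod_{l=1}^{n_j}\fdot{v_{jl}}{x}$ with $\|v_{jl}\|\le1$ and $\sum_j|c_j|2^{n_j/2}\le w$.
It then equals $\fdot{z}{\Phi(x)}$ for some $z$ with $\|z\|\le w$.
Weight is subadditive and submultiplicative, and each $\ell_i\pm2^{-j}$ has weight at most $3$.
So $p_y$ has weight at most $w=(4m+1)(2\cdot3^{r(s+1)})^m$.
Dividing the $K$ resulting vectors by $w\sqrt K$ gives strong separability with margin $2^{-mrs^2}/(w\sqrt K)=\gamma^{O(\Delta)}/\sqrt K$.
\end{proof}

\subsection{The limit of margin transformation}
\label{sect:limit}

We now prove Theorem~\ref{thm:lower}.
We average an arbitrary feature map over rotations and obtain a function of $k$ real variables that is close to a polynomial.
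We then show that the polynomial must be tiny, because its degree is too low for its signs.

For $a\in\R^k$, let $\sigma(a)=1$ if all $a_i>0$, and $\sigma(a)=-1$ otherwise. Let
\[
\mathcal A(r,r')=\{a\in\R^k: r\le|a_i|\le r'\mbox{ for all }i\}.
\]
The degree bound that we need is proved in Section~\ref{sect:poly}.

\begin{theorem}
\label{thm:degree}
(Degree of separating polynomials).
Let $k\ge2$ and $R\ge k^{500}$.
If a real polynomial $p$ satisfies $\sigma(a)p(a)>0$ for all $a\in\mathcal A(1,R)$, then
\[
\deg(p)>\frac{k\ln k\,\ln R}{15000}.
\]
\end{theorem}

We begin with two elementary lemmas.
Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$.
Recall Markov's inequality~\cite{BE}: a univariate $f$ of degree at most $D$ satisfies $\max_J|f'|\le(2D^2/|J|)\max_J|f|$ on every compact interval $J$.

\begin{lemma}
\label{lem:coef}
A polynomial $p$ of degree at most $D$ in $b$ variables has $\|p\|_1\le4^b22^D\max_{[1,2]^b}|p|$.
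\end{lemma}
\begin{proof}
Expand $p$ in the products $\prod_iT_{j_i}(2s_i-3)$ of Chebyshev polynomials with $\sum_ij_i\le D$.
There are at most $2^{D+b}$ terms.
By the formula for cosine coefficients, each coefficient has absolute value at most $2^b\max|p|$.
The recurrence $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$ gives $\|T_j(2s-3)\|_1\le11^j$.
\end{proof}

\begin{lemma}
\label{lem:grid}
Let $D\ge1$. For $i\in[k]$, let $J_i$ be a compact interval, and let $G_i\subseteq J_i$ be within distance $|J_i|/(16D^4)$ of every point of $J_i$.
If $\deg(p)\le D$ and $p\ge\xi$ on $\prod_iG_i$, then the mean of $p$ over $\prod_iJ_i$ is at least $\xi$.
\end{lemma}
\begin{proof}
We can average one variable at a time, so take $k=1$.
We may also take $\xi=0$ and $\max_{J_1}|p|=1$.
Markov's inequality gives $p\ge-1/(8D^2)$ on $J_1$.
So $p$ attains the value $1$, and $p\ge1/2$ on a subinterval of length $|J_1|/(4D^2)$.
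The mean is at least $1/(8D^2)-1/(8D^2)=0$.
\end{proof}

For the rest of this subsection, set
\[
k=L-1,\qquad R=\gamma^{-1/5},\qquad N=\lfloor d/k\rfloor,\qquad D=\lfloor k\ln k\ln R/15000\rfloor.
\]
When the constant $C$ is large enough, we have $D=\Theta(\Delta)$ and
\begin{equation}
\label{eqn:param}
R\ge k^{500},\quad D\ge100k,\quad 16kD^4\le R,\quad \sqrt N\ge4D\ln R,\quad N\ge\max(\sqrt d,2^{16}).
\end{equation}
In particular,
\begin{equation}
\label{eqn:tail}
2ke^{-(N-1)/8}\le2ke^{-\sqrt N/2}\le R^{-D}/2.
\end{equation}
Put $\rho=R^{-3}$ and $h=R^{-4}$, and define the finite grid
\[
\mathcal G=\{a\in\mathcal A(\rho,4\rho R): a_i\in h(i+k\mathbb Z)\mbox{ for all }i\}.
\]
For $a\in\mathcal G$, the numbers $0,a_1,\ldots,a_k$ are pairwise at least $h$ apart.

Let $\mathbb S$ be the unit sphere of $\R^N$.
For $a\in[-1,1]^k$, let $\pi_a$ be the law of uniform $x,v\in\mathbb S^k$ conditioned on $\fdot{x_i}{v_i}=a_i$ for all $i$.
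Both marginals of $\pi_a$ are uniform.
A \emph{correlation function} is a function
\[
H(a)=\E_{(x,v)\sim\pi_a}\fdot{\varphi(x)}{\psi(v)},
\]
where $\varphi,\psi$ are Borel maps from $\mathbb S^k$ to a Euclidean space with $\E\|\varphi\|^2\le1$ and $\E\|\psi\|^2\le1$.
Note that $|H|\le1$.
We will use the fact that a coordinate of a uniform unit vector in $\R^n$ exceeds $t$ in absolute value with probability at most $2e^{-nt^2/2}$~\cite{Ball}.

\begin{lemma}
\label{lem:series}
For every correlation function $H$ there are real homogeneous polynomials $F_j$ of degree $j\ge0$ such that, whenever $\|a\|_\infty\le1/8$,
\[
|F_j(a)|\le(4\|a\|_\infty)^j
\qquad\mbox{and}\qquad
\Bigl|H(a)-\sum_{j\ge0}F_j(a)\Bigr|\le R^{-D}/2.
\]
\end{lemma}
\begin{proof}
We use two classical facts~\cite{Mul}.
Averaging a spherical harmonic of degree $n$ over the points at inner product $z$ from a given point multiplies its value there by a number $P_n(z)$. This number is
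\[
P_n(z)=\E\bigl(z+\mathrm iY\sqrt{1-z^2}\bigr)^n,
\]
where $Y$ is a coordinate of a uniform unit vector in $\R^{N-1}$.
Expand $\varphi$ and $\psi$ in harmonics on each of the $k$ spheres and apply Cauchy--Schwarz. This gives real numbers $c_{\mathbf n}$ with
\[
H(a)=\sum_{\mathbf n\in\mathbb Z_{\ge0}^k}c_{\mathbf n}\prod_iP_{n_i}(a_i),\qquad\sum_{\mathbf n}|c_{\mathbf n}|\le1.
\]

Define $\tilde P_n$ like $P_n$, but with the indicator of $|Y|\le1/2$ inside the expectation.
On the complex disc $|z|<1/4$ it is holomorphic, and it is bounded by $1$ because $\frac14+\frac12\sqrt{17/16}<1$.
For real $z$ it is real, by the symmetry of $Y$, and $|P_n(z)-\tilde P_n(z)|\le\Pr[|Y|>1/2]\le2e^{-(N-1)/8}$.

Thus $F(z)=\sum_{\mathbf n}c_{\mathbf n}\prod_i\tilde P_{n_i}(z_i)$ is holomorphic and bounded by $1$ on $\|z\|_\infty<1/4$.
By~(\ref{eqn:tail}), it is within $R^{-D}/2$ of $H$ at real points.
Let $F_j$ be the homogeneous parts of its Taylor series.
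Cauchy's estimate for $\lambda\mapsto F(\lambda a)$ gives the bound on $F_j(a)$.
\end{proof}

\begin{lemma}
\label{lem:flat}
Suppose that a correlation function $H$ satisfies $\sigma H\ge0$ on $\mathcal G$. Then
\[
|H(a)|\le2R^{-D/4}+2(4\|a\|_\infty)^{D/12}\qquad\mbox{whenever }\|a\|_\infty\le1/8.
\]
In particular, $|H|\le4R^{-D/12}$ on $\mathcal G$.
\end{lemma}
\begin{proof}
Let $f=F_0+\cdots+F_D=\sum_\nu f_\nu a^\nu$, where $\nu$ runs over multi-indices.
On $\mathcal G$ we have $4\|a\|_\infty\le16R^{-2}\le1/R$.
Lemma~\ref{lem:series} gives $|H-f|\le R^{-D}$ there, so $\sigma f\ge-R^{-D}$ on $\mathcal G$.

Write $s\circ a$ for the coordinatewise product.
Let $\bar f(a)$ be the mean of $f(s\circ a)$ over $s\in[1,2]^k$.
Each coefficient of $\bar f$ is the corresponding $f_\nu$ times a number that is at least $1$.
The spacing of the grid is $kh\le\rho/(16D^4)$, so Lemma~\ref{lem:grid} gives
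\begin{equation}
\label{eqn:almost}
\sigma\bar f\ge-R^{-D}\qquad\mbox{on }\mathcal A(\rho,2\rho R).
\end{equation}

The vectors $\sigma(a)(a^\nu)_{|\nu|\le D}$, for $a\in\mathcal A(\rho,\rho R)$, form a compact set.
Its convex hull contains $0$, since a separating hyperplane would contradict Theorem~\ref{thm:degree} after rescaling.
By Carath\'eodory's theorem, there are at most $\binom{D+k}{k}+1\le2^{D+k}$ points $a^{(j)}\in\mathcal A(\rho,\rho R)$ and convex weights $\lambda_j$ such that
\[
\sum_j\lambda_j\sigma(a^{(j)})q(a^{(j)})=0\qquad\mbox{whenever }\deg(q)\le D.
\]
Number them so that $\lambda_1\ge2^{-D-k}$, and take $q(a)=\bar f(s\circ a)$ with $s\in[1,2]^k$.
By~(\ref{eqn:almost}), the $j$-th term is at least $-\lambda_jR^{-D}$.
Hence $|\bar f(s\circ a^{(1)})|\le2^{D+k}R^{-D}$ for all such $s$.
Lemma~\ref{lem:coef}, applied in the variables $s$, yields
\[
\sum_\nu|f_\nu|\rho^{|\nu|}\le8^k44^DR^{-D}\le R^{-D/2}.
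\]
Since $\rho=R^{-3}$, we get $\sum_{|\nu|\le D/12}|f_\nu|\le R^{-D/4}$.
This bounds the parts $F_j$ with $j\le D/12$.
By Lemma~\ref{lem:series}, the remaining parts contribute at most $2(4\|a\|_\infty)^{D/12}$ and the error is at most $R^{-D}/2$.
\end{proof}

For the dimension bound we also need Forster's theorem.

\begin{lemma}[from~\cite{For}]
\label{lem:forster}
Let $z_1,\ldots,z_n\in\R^m$, with $n\ge m$, be such that every $m$ of them are linearly independent.
There is an invertible matrix $A$ such that the unit vectors $\hat z_j=Az_j/\|Az_j\|$ satisfy $\frac1n\sum_j\hat z_j\hat z_j^\top=\frac1mI$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Partition $\mathbb S$ into finitely many Borel cells of equal measure and diameter at most $h/8$ (see~\cite{FS}), and choose a point in each cell.
For $x\in\mathbb S^k$, let $\bar x$ be the tuple of points chosen for its cells. Let
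\[
X=\{\bar x/\sqrt k: x\in\mathbb S^k\}\subset\R^{kN}\subseteq\R^d.
\]

Choose one class from each group, and call the class chosen from group $i$ class $i$.
For $v\in\mathbb S^k$ and $i\le k$, let $u_i$ equal $-\bar v_i/\sqrt k$ in block $i$ and zero elsewhere. Let $u_L=0$.
Then $\sum_i\|u_i\|^2=1$.
List all points of $X$ at which one of the $L$ scores beats the others by at least $\gamma$, each labeled by the winner.
This sequence is group weakly separable with margin $\gamma$, with all $u'_j=0$.
Its image under $\phi$ is therefore strongly separable with margin $\gamma'$.
Let $\psi(v)$ be the vector of class $L$ in this separation, chosen to depend only on $\bar v$.
Put $\varphi(x)=\phi(\bar x/\sqrt k)$.
By projecting, we may assume that $V$ is spanned by $\phi(X)$, so $m=\dim V\le|X|$.

Suppose that $a=(\fdot{x_i}{v_i})_{i\le k}$ lies in $\mathcal G$.
Then $|\fdot{\bar x_i}{\bar v_i}-a_i|\le h/4$.
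The scores of $\bar x/\sqrt k$ are $0$ and the numbers $-\fdot{\bar x_i}{\bar v_i}/k$, so they are pairwise at least $h/(2k)\ge\gamma$ apart.
Thus the point is on the list, and its class is $L$ exactly when $\sigma(a)=1$. Therefore
\begin{equation}
\label{eqn:signs}
\sigma(a)\fdot{\varphi(x)}{\psi(v)}\ge\gamma'/2.
\end{equation}
Lemma~\ref{lem:flat} now gives $\gamma'\le8R^{-D/12}\le R^{-D/24}$, which is the first claim.

For the second claim, perturb the finitely many vectors so that those indexed by $X$ are in general position, all $\psi(v)$ are nonzero, and the signs in~(\ref{eqn:signs}) are kept.
Take $A$ from Lemma~\ref{lem:forster}.
Replace $\varphi$ and $\psi$ by the unit vectors in the directions of $A\varphi$ and $(A^\top)^{-1}\psi$.
No sign changes.
Let $U=\fdot{\varphi(x)}{\psi(v)}$.
The cells have equal measure, so $\E U^2=1/m$ for independent uniform $x$ and $v$.

The functions $H_\pm(a)=\E_{\pi_a}(U\pm U^2)/2$ are the correlation functions of the unit vectors
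\[
(\varphi,\varphi\otimes\varphi)/\sqrt2\qquad\mbox{and}\qquad(\psi,\pm\psi\otimes\psi)/\sqrt2.
\]
Since $|U|\le1$, both satisfy $\sigma H_\pm\ge0$ on $\mathcal G$.
Let $a$ be the vector of inner products of independent uniform $x$ and $v$.
Except with probability $2ke^{-\sqrt N/2}$, we have $4\|a\|_\infty\le4N^{-1/4}\le N^{-1/8}$.
By Lemma~\ref{lem:flat} and~(\ref{eqn:tail}),
\[
\frac1m=\E\bigl[H_+(a)-H_-(a)\bigr]\le2\bigl(2R^{-D/4}+2N^{-D/96}+R^{-D}\bigr)\le\min(R,N)^{-D/192}.
\]
As $R=\gamma^{-1/5}$, $N\ge\sqrt d$ and $D=\Theta(\Delta)$, this is the second claim.
\end{proof}

\subsection{Separating polynomials}
\label{sect:poly}

It remains to prove Theorem~\ref{thm:degree}.
We integrate $p$ against a product of nonnegative measures on the positive axis.
Adding a cosine ripple to one factor has nearly the same effect as adding a little mass on the negative axis, where $p$ is negative.
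Each ripple therefore lowers the integral by about a $k^{-1/4}$ fraction of its original value.
Rippling most of the factors would make the integral negative, which is impossible.

The difficulty is that only the total degree of $p$ is bounded, so a single variable may have very high degree.
We handle this by choosing the product measure that maximizes the integral.

Fix $k\ge2$ and $R\ge k^{500}$. In this subsection,
\[
W=\frac{\ln R}{3},\qquad \delta=\frac{\ln k}{8\pi^2},\qquad D=\Bigl\lfloor\frac{k\ln k\ln R}{15000}\Bigr\rfloor,
\]
\[
\varepsilon=e^{-\pi^2\delta}=k^{-1/8},\qquad \eta=e^{-\delta W^2/4},\qquad \tau=18k\eta^4,\qquad\theta=\tau/\eta^2.
\]
We have $W\ge166\ln k\ge115$, and hence $\delta W^2\ge167\ln k$. It follows that
\begin{equation}
\label{eqn:small}
D\le\delta kW/60,\qquad 12D^2\le k^4W^2\le e^W,\qquad 4\eta\le e^{-\delta W^2/5},\qquad \theta\le k^{-70}.
\end{equation}
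Let $J=[e^{-W},e^{2W}]$. For a univariate polynomial $f$, write $\|f\|_J=\max_J|f|$.

Let $t$ be a random variable on $[-W,W]$ with density $e^{-\delta t^2}/Z$.
Here $Z\ge2e^{-\delta}\ge1/k$.
For $s\in[1,2]$, define
\begin{align*}
\beta_s(f)&=\E f(se^t), & \tilde\beta_s(f)&=\E\bigl[f(se^t)\cos(2\pi\delta t)\bigr],\\
\alpha_s(f)&=\E f(-se^t), & \tilde\alpha_s(f)&=\E\bigl[f(-se^t)\cos(2\pi\delta t)\bigr].
\end{align*}
Thus $\beta_s$ and $\beta_s+\tilde\beta_s$ are nonnegative measures on $J$, while $\alpha_s$ and $\alpha_s+\tilde\alpha_s$ are nonnegative measures on $-J$.
The next lemma is a truncated variant of Stieltjes' computation for the log-normal law~\cite{Sti}.
Discrete measures of a similar shape appear in~\cite{She1,BMT}.

\begin{lemma}
\label{lem:ripple}
For $s\in[1,2]$ and every real univariate $f$ of degree at most $D$,
\[
|\varepsilon\alpha_s(f)-\tilde\beta_s(f)|\le\tau\|f\|_J
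\qquad\mbox{and}\qquad
|\varepsilon\beta_s(f)-\tilde\alpha_s(f)|\le\tau\|f\|_J.
\]
\end{lemma}
\begin{proof}
Since $|J|\ge e^{2W}/2$, Markov's inequality gives $\|f^{(j)}\|_J\le(4D^2e^{-2W})^j\|f\|_J$.
A complex number $z$ with $|z|\le2e^W$ is within $3e^W$ of the left endpoint of $J$.
Taylor's formula at that endpoint gives
\[
|f(z)|\le\exp(12D^2e^{-W})\|f\|_J\le e\|f\|_J.
\]

Integrate the entire function $f(-se^\zeta)e^{-\delta\zeta^2}$ around the rectangle with corners $\pm W$ and $\pm W+\mathrm i\pi$.
The bottom side gives $Z\alpha_s(f)$.
At $\zeta=t+\mathrm i\pi$ the function equals
\[
\varepsilon^{-1}f(se^t)e^{-\delta t^2}e^{-2\pi\mathrm i\delta t}.
\]
On the vertical sides, of total length $2\pi$, its modulus is at most $\varepsilon^{-1}e^{1-\delta W^2}\|f\|_J$.
Multiply by $\varepsilon/Z$ and take real parts.
Since $2\pi e/Z\le18k$, this proves the first inequality.
The same contour, applied to $f(se^\zeta)e^{-\delta\zeta^2}$, proves the second.
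\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Suppose that $\deg(p)\le D$.
After rescaling the variables, $p$ is positive on $J^k$ and negative on the rest of $(J\cup-J)^k$.
Call the following measures on $J$ \emph{admissible}:
\[
\beta_s\ \mbox{ and }\ \beta_s+\tilde\beta_s\quad(s\in[1,2]),
\qquad\mbox{and a point mass of weight $\eta$ at any point of $J$.}
\]
Choose admissible $\mu_1,\ldots,\mu_k$ that maximize $(\mu_1\otimes\cdots\otimes\mu_k)(p)$.
The maximum $M$ exists by compactness, and $M>0$.

\medskip
{\em Step 1: At most $k/4$ of the factors are point masses.}
Suppose that $b$ of them are, at the points $a^*\in J^b$.
Integrating out the other variables leaves a polynomial $q$ in $b$ variables, of degree at most $D$, with
\[
M=\eta^bq(a^*)\le\eta^be^{2WD}\|q\|_1.
\]
By maximality, $\bar q(s)=(\beta_{s_1}\otimes\cdots\otimes\beta_{s_b})(q)$ lies in $[0,M]$ for all $s\in[1,2]^b$.
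It is a polynomial in $s$.
Its coefficients are those of $q$ multiplied by products of moments $\E e^{jt}$, which are at least $1$ because $\E t=0$.
Lemma~\ref{lem:coef} gives $\|q\|_1\le\|\bar q\|_1\le4^b22^DM$. Therefore
\[
(4\eta)^{-b}\le(22e^{2W})^D\le e^{3WD}.
\]
By~(\ref{eqn:small}), $b\le15D/(\delta W)\le k/4$.

\medskip
Let $I$ be the set of the remaining coordinates, so $|I|\ge3k/4$.
For $i\in I$, let $s_i$ be the parameter of $\mu_i$.
For $S\subseteq I$, let $P(S)$ be the integral of $p$ against the product measure with factors
\[
\beta_{s_i}+\tilde\beta_{s_i}\ \ (i\in S),\qquad \beta_{s_i}\ \ (i\in I\setminus S),\qquad \mu_i\ \ (i\notin I).
\]
Then $0\le P(S)\le M$ for all $S$, and $P(S^*)=M$ for some $S^*$.
We omit the subscripts $s_i$ from now on.

\medskip
{\em Step 2: First differences.}
Let $i\in I\setminus S$.
Let $f$ be the polynomial in $a_i$ obtained by integrating out the other variables as in $P(S)$.
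A point mass is admissible in coordinate $i$, so maximality gives $\|f\|_J\le M/\eta$.
Also $f\le0$ on $-J$, so $\alpha(f)+\tilde\alpha(f)\le0$.
Using both parts of Lemma~\ref{lem:ripple},
\[
\tilde\beta(f)\le\varepsilon\alpha(f)+\theta M\le-\varepsilon\tilde\alpha(f)+\theta M\le-\varepsilon^2\beta(f)+2\theta M.
\]
In other words,
\begin{equation}
\label{eqn:first}
P(S\cup\{i\})-P(S)\le-\varepsilon^2P(S)+2\theta M.
\end{equation}
Hence $P(S\cup\{i\})\le(1-\varepsilon^2+2\theta)M<M$.
So $S^*$ is empty, and $P(\emptyset)=M$.

\medskip
{\em Step 3: Second differences.}
Let $i,j\in I\setminus S$ be distinct.
Now let $f$ be the polynomial in $(a_i,a_j)$ obtained by integrating out the other variables as in $P(S)$.
Maximality gives $|f|\le M/\eta^2$ on $J^2$.
Also $f\le0$ on $(-J)^2$, so $(\alpha\otimes\alpha)(f)\le0$.

In each of the two coordinates, write $\varepsilon\alpha=\tilde\beta+\mathcal E$.
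On polynomials of degree at most $D$ with the norm $\|\cdot\|_J$, the functional $\tilde\beta$ has norm at most $1$ and $\mathcal E$ has norm at most $\tau$.
Expand $\varepsilon^2\alpha\otimes\alpha$ and apply these bounds one variable at a time. We obtain
\[
(\tilde\beta\otimes\tilde\beta)(f)\le\varepsilon^2(\alpha\otimes\alpha)(f)+(2\tau+\tau^2)M/\eta^2\le3\theta M.
\]
In other words,
\begin{equation}
\label{eqn:second}
P(S\cup\{i,j\})-P(S\cup\{j\})\le P(S\cup\{i\})-P(S)+3\theta M.
\end{equation}

\medskip
{\em Step 4: The contradiction.}
Let $i\in I\setminus S$.
Apply~(\ref{eqn:second}) once for each element of $S$, and then apply~(\ref{eqn:first}) to the empty set:
\[
P(S\cup\{i\})-P(S)\le P(\{i\})-P(\emptyset)+3k\theta M\le(-\varepsilon^2+5k\theta)M.
\]
Adding the elements of $I$ one by one gives
\[
P(I)\le\bigl(1-|I|\varepsilon^2+5k^2\theta\bigr)M\le\bigl(1-\tfrac34k^{3/4}+5k^{-68}\bigr)M.
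\]
Since $\frac34k^{3/4}>1.26$, the right side is negative.
This contradicts $P(I)\ge0$.
\end{proof}

\section{Consequences for intersections of halfspaces}
\label{sect:cons}

The \emph{threshold degree} of a function $\{-1,1\}^m\to\{-1,1\}$ is the least degree of a real polynomial that has the same sign at every point.
The case $k=2$ of the following result is due to Sherstov~\cite{She1}.

\begin{corollary}
There is an absolute constant $C$ such that, for $k\ge2$ and odd $n\ge k^C$, the AND of $k$ majorities on disjoint blocks of $n$ bits has threshold degree $\Theta(k\log k\log n)$.
\end{corollary}
\begin{proof}
The upper bound is from~\cite{BRS}.
Let $R=\sqrt n/2$ and $D=\lfloor k\ln k\ln R/15000\rfloor$, and suppose that degree $D$ suffices.
Symmetrizing each block~\cite{MP} gives a polynomial $p$ of degree at most $D$ in the $k$ block sums, with $\sigma p>0$ on $\{\pm1,\pm3,\ldots,\pm n\}^k$.
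For large $C$ we have $R\ge k^{500}$, $D\ge1$ and $32D^4\le\sqrt n$.
By Lemma~\ref{lem:grid}, the mean $\bar p(a)$ of $p(s\circ a)$ over $s\in[1,2]^k$ satisfies $\sigma\bar p>0$ on $\mathcal A(\sqrt n,n/2)$.
After rescaling, this contradicts Theorem~\ref{thm:degree}.
\end{proof}

A \emph{correlational statistical query} with tolerance $\omega$ names a Borel function $f:\R^d\to[-1,1]$.
It is answered by a number within $\omega$ of $\E[yf(x)]$, where $y\in\{-1,1\}$ is the label.
Diakonikolas, Ma, Ren and Tzamos~\cite{DMRT} proved a quasi-polynomial lower bound in this model for two halfspaces with a margin.
We obtain a bound for $k$ halfspaces.

\begin{corollary}
Let $L,\gamma,d$ be as in Theorem~\ref{thm:lower}, and let $k=L-1$.
Consider distributions on $\ball(0,1)$ labeled by an intersection of $k$ halfspaces, with all points at distance at least $\gamma$ from each hyperplane.
Suppose that, for every such distribution, an algorithm makes at most $q$ correlational queries of tolerance $\omega$ and, with probability at least $1/2$, outputs a classifier $f$ with $\E[yf(x)]>\omega$. Then
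\[
(q+1)/\omega^2\ge2^{\Omega(k\log k\log^2(1/\gamma))}.
\]
\end{corollary}
\begin{proof}
Use the notation of Section~\ref{sect:limit}, and let $\kappa=4R^{-D/12}$.
The correlation functions form a convex set, as one sees by concatenating scaled vectors, and this set is closed under negation.
By Lemma~\ref{lem:flat}, each of them has $\min_{\mathcal G}\sigma H\le\kappa$.
The minimax theorem gives a distribution $\lambda$ on $\mathcal G$ such that $|\E_{a\sim\lambda}\sigma(a)H(a)|\le\kappa$ for all of them.

Given $v\in\mathbb S^k$, draw $a\sim\lambda$, and draw $x\in\mathbb S^k$ uniformly subject to $\fdot{x_i}{v_i}=a_i$ for all $i$.
Output the point $x/\sqrt k$ with label $\sigma(a)$.
This distribution has the required form, since $\rho/\sqrt k\ge\gamma$.
Let $c_f(v)$ be the true value of a query $f$ under it.
If $c_f\ne0$ in $L^2$, the scalar maps $\varphi(x)=f(x/\sqrt k)$ and $\psi=c_f/\|c_f\|_2$ show that $\|c_f\|_2\le\kappa$.
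So $|c_f(v)|>\omega$ for at most a $\kappa^2/\omega^2$ fraction of all $v$.

Let the oracle answer $0$ whenever this is valid.
Fix the coins of the algorithm, and consider its queries and its output when all answers are $0$.
For all but a $(q+1)\kappa^2/\omega^2$ fraction of $v$, these answers are valid and the output fails.
Averaging over the coins gives $(q+1)\kappa^2/\omega^2\ge1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{BRS} R.~Beigel, N.~Reingold, D.~Spielman. PP is closed under intersection. \emph{J. Comput. Syst. Sci.} 50, 1995.

\bibitem{BPS} A.~Beygelzimer, D.~P\'al, B.~Sz\"or\'enyi, D.~Thiruvenkatachari, C.-Y.~Wei, C.~Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. \emph{ICML}, 2019.

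\bibitem{BE} P.~Borwein, T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{BJ} M.~Bun, M.~Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

\bibitem{BMT} M.~Bun, N.~S.~Mande, J.~Thaler. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

\bibitem{CS} K.~Crammer, Y.~Singer. Ultraconservative online algorithms for multiclass problems. \emph{J. Mach. Learn. Res.} 3, 2003.

\bibitem{DH} A.~Daniely, T.~Helbertal. The price of bandit information in multiclass online classification. \emph{COLT}, 2013.

\bibitem{DMRT} I.~Diakonikolas, M.~Ma, L.~Ren, C.~Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. \emph{COLT}, 2025.

\bibitem{FP} J.~Fakcharoenphol, C.~Prompak. Bandit multiclass linear classification for the group linear separable case. \emph{iSAI-NLP}, 2019. arXiv:1912.10340.

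\bibitem{FS} U.~Feige, G.~Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. \emph{Random Struct. Algorithms} 20, 2002.

\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.

\bibitem{KST} S.~M.~Kakade, S.~Shalev-Shwartz, A.~Tewari. Efficient bandit algorithms for online multiclass prediction. \emph{ICML}, 2008.

\bibitem{KS} A.~R.~Klivans, R.~A.~Servedio. Learning intersections of halfspaces with a margin. \emph{J. Comput. Syst. Sci.} 74, 2008.

\bibitem{MP} M.~Minsky, S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{Mul} C.~M\"uller. \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17, Springer, 1966.

\bibitem{New} D.~J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 1964.

\bibitem{OS} R.~O'Donnell, R.~A.~Servedio. New degree bounds for polynomial threshold functions. \emph{Combinatorica} 30, 2010.

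\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir, K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{She1} A.~A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.} 42, 2013.

\bibitem{She2} A.~A.~Sherstov. Breaking the Minsky--Papert barrier for constant-depth circuits. \emph{SIAM J. Comput.} 47, 2018.

\bibitem{Sti} T.~J.~Stieltjes. Recherches sur les fractions continues. \emph{Ann. Fac. Sci. Toulouse} 8, 1894.

\bibitem{Tie} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. \emph{COLT}, 2024.

\end{thebibliography}

\end{document}
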